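# Blind unmixing and super-resolution from spectral directions: LL1-based recovery under unknown pixel gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the LL1 block-term model of a spectral image remains identifiable when every pixel is multiplied by its own unknown nonzero gain. We consider noiseless images with $R$ linearly independent endmembers and generic abundance maps of rank $L\ge2$. For $R\ge4$, a single $I\times I$ image determines the endmembers, and the maps up to common row and column scalings, up to the threshold $L=(1-1/\sqrt R)I+O(R)$. Uniqueness fails beyond this threshold. Sufficient conditions are also given for $R=3$ and for rectangular images. We then consider the fusion of two images with unrelated endmember matrices of full column rank and unknown gains on the pixels of both. Under explicit rank conditions and a separable local blur, the super-resolution image is recoverable up to one scalar if and only if the blurring windows overlap.**

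***Index Terms*—Hyperspectral unmixing, hyperspectral super-resolution, spectral variability, identifiability, tensor decompositions.**

## I. Introduction

### A. Background

The linear mixing model describes each pixel of a spectral image as a combination of a few signatures, called endmembers. Unmixing estimates these signatures and their abundance maps. Super-resolution combines a hyperspectral image (HSI) and a multispectral image (MSI) into a super-resolution image (SRI). In both tasks, the brightness of a pixel is affected by topography, shadows and detector response. Scaled mixing models therefore give each pixel an unknown gain [2], [3].

Matrix approaches can absorb these gains into the abundances. Their guarantees, however, require pure or sufficiently scattered pixels [4], [5].

Tensor approaches assume instead that the abundance maps have low rank $L$. This gives the LL1 block-term decomposition [6], [7]. Without gains, and with $R$ independent endmembers, the decomposition of an $I\times J$ image is generically unique when $R\le(I-L)(J-L)$ [8]. Coupled LL1 models were applied to super-resolution in [9]. Prévost et al. [1] showed that recovery is still possible when the endmembers differ between the two images. Other guarantees cover additive changes of low multilinear rank [10], pixel-dependent endmembers forming low-rank blocks [11], and unregistered images [12]. These results do not cover an arbitrary gain map, which in general raises every abundance map to full rank.

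In [1, Sec. II-B], pixelwise scaling is the stated reason for dropping the sum-to-one constraint. The scaled maps are then assumed to have low rank and to be shared by both images. This suggests a question: *if only the unscaled maps have low rank, and the brightness of every observed pixel is unknown, what can still be recovered?*

In this paper, we show that the directions of the pixel spectra suffice for blind unmixing of generic maps with independent endmembers. For $R\ge4$ and balanced image formats, we locate the largest admissible rank to within $R+1$. We also show that, under further rank conditions, two images without any brightness information determine the brightness of the SRI up to one scalar, provided that the blurring windows overlap.

The closest mathematical work is projective reconstruction, where unknown depths play the role of gains [13]. The uniqueness theorems in [14], [15] concern generic cameras, given their Grassmann tensor or their whole multiview variety. Our cameras are block-diagonal up to an unknown mixing matrix, and we observe only $J$ points in dimension $RL$, where $RL$ may greatly exceed $J$. We prove the version that we need in Lemma III.4. We also borrow a style of dimension count from Schofield [16], and the idea from matrix completion that additional columns can remove a finite ambiguity [17].

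Section II sets up the model. Sections III and IV analyze unmixing and super-resolution, and Section V evaluates the conditions for the image formats of [1]. Three lemmas are proved in the appendices.

### B. Definitions and notations

As in [1], $\otimes$ is the outer product and $\boxdot$ is the entrywise product. We write $\oslash$ for entrywise division, $\mathbb 1$ for an all-ones vector, and $\operatorname{col}A$ for a column space. A *gain map* is a matrix without zero entries. A matrix is *monomial* if it has exactly one nonzero entry in each row and column.

A property is *generic* if it holds outside a proper algebraic subset of the complex parameters. It then holds with probability one for real parameters drawn from an absolutely continuous joint distribution. Our uniqueness proofs are carried out over $\mathbb C$. All exceptional sets are constructible by Chevalley's theorem, so genericity can be checked one group of variables at a time.

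### C. Low-rank matrices and subspaces

We use the fiber dimension theorem and the following standard facts [18].

The $I\times J$ matrices of rank at most $L$ form an irreducible variety of dimension $L(I+J-L)$. At a matrix $AB^{\mathsf T}$ of rank $L$, with $U=\operatorname{col}A$ and $V=\operatorname{col}B$, its tangent space is
$$T(U,V)=U\otimes\mathbb C^J+\mathbb C^I\otimes V.$$

The $k$-dimensional subspaces of $\mathbb C^m$ form a variety of dimension $k(m-k)$. Among the $\ell$-dimensional subspaces, those meeting a fixed $k$-dimensional subspace in dimension at least $e$ have codimension at least
$$e(m-\ell-k+e).\tag{1}$$

The rank of the differential of a polynomial map at a smooth point is at most the dimension of the image, with equality generically. Finally, the kernel dimension of a linear system is upper semicontinuous in its coefficients.

## II. Proposed model

### A. Degradation model

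Let $S_r=A_rB_r^{\mathsf T}$, with $A_r\in\mathbb R^{I\times L}$ and $B_r\in\mathbb R^{J\times L}$, for $r=1,\dots,R$. The SRI is $\mathcal Z=\sum_rS_r\otimes c_r$. We observe
$$\mathcal Y_H=\sum_{r=1}^R\big(D_H\boxdot (P_1S_rP_2^{\mathsf T})\big)\otimes c_r,\qquad 
\mathcal Y_M=\sum_{r=1}^R(D_M\boxdot S_r)\otimes\widetilde c_{M,r}.\tag{2}$$
The spatial degradations $P_1\in\mathbb R^{I_H\times I}$ and $P_2\in\mathbb R^{J_H\times J}$ are known. The endmember matrices $C=[c_r]\in\mathbb R^{K\times R}$ and $\widetilde C_M=[\widetilde c_{M,r}]\in\mathbb R^{K_M\times R}$ are unknown and unrelated. The gain maps $D_H$ and $D_M$ are unknown and act on the observed pixels, so $D_H$ is applied after the blur.

With all gains equal to one, (2) is the noiseless model of [1]. We allow the gains to depend on the scene. In particular, every nonzero pixel may have been divided by its norm.

### B. Indeterminacies

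Consider first one image
$$\mathcal Y=\sum_{r=1}^R(D\boxdot S_r)\otimes c_r.\tag{3}$$
A *solution* of (2) or (3) is any representation of the same data in that form, with $R$ maps of rank at most $L$. Besides relabeling, (3) always admits the solutions
$$S_r^*=\lambda_r\operatorname{diag}(u)S_r\operatorname{diag}(v),\qquad D^*=D\oslash(uv^{\mathsf T}),\qquad c_r^*=c_r/\lambda_r,\tag{4}$$
where all $\lambda_r,u_i,v_j$ are nonzero.

**Definition II.1. Alternative –** *An alternative for $S=(S_1,\dots,S_R)$ is a pair $(E,G)$, with $E$ a gain map and $G$ an invertible $R\times R$ matrix, such that all the matrices*
$$S_r^*=E\boxdot\sum_sG_{rs}S_s\tag{5}$$
*have rank at most $L$. It is trivial if $E$ has rank one and $G$ is monomial. Two alternatives are equivalent if they differ by scalings of the rows and columns of $E$ and of the rows of $G$.*

Suppose that the $S_r$ are linearly independent and that $C$ has rank $R$. The spectral slices of $\mathcal Y$ then span an $R$-dimensional space. Both $\{D\boxdot S_r\}$ and, for any solution, $\{D^*\boxdot S_r^*\}$ are bases of this space. Hence solutions correspond to real alternatives, through $E=D\oslash D^*$ and $C=C^*G$. Trivial alternatives give (4). Thus uniqueness depends only on $S$.

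## III. Recoverability analysis for blind unmixing

In this section, we determine when (4) is the only ambiguity of a single image.

**Theorem III.1.** *Let $2\le R\le IJ$ and $2\le L\le\min(I,J)$. Suppose that $\{A_r,B_r\}_{r=1}^R$ are drawn from an absolutely continuous joint distribution. With probability one, the following statements hold for every gain map $D$ and every $C$ of rank $R$.*

*a) Assume that $L\le I-R+1$, that $L\le J-R-2$, and that*
$$\max(\alpha\beta,\ \alpha+\beta)\le R,\qquad\text{where}\quad \alpha=\frac{I-1}{I-L},\quad\beta=\frac{J-R-2}{J-R-1-L}.\tag{6}$$
*Then every solution of (3) has the form (4), up to relabeling. The roles of $I$ and $J$ may be exchanged.*

*b) Assume that*
$$R(I-L)(J-L)<(I-1)(J-1)+R(R-1).\tag{7}$$
*Then there are real solutions, arbitrarily close to the true one, that are not of this form.*

The proof uses three lemmas. The first concerns tangent spaces.

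**Lemma III.2.** *Let $1\le\ell<\min(m,n)$, $a=m-\ell$ and $b=n-\ell$. Assume that*
$$Rab\ge mn\qquad\text{and}\qquad R\ge\frac ma+\frac nb.$$
*Then $\bigcap_{r=1}^RT(U_r,V_r)=\{0\}$ for generic $\ell$-dimensional subspaces $U_r\subset\mathbb C^m$ and $V_r\subset\mathbb C^n$.*

The second lemma gives a finite ambiguity when one column is left out. Given $A_1,\dots,A_R$, call $x=(x_1,\dots,x_R)\in(\mathbb C^L)^R$ *regular* if
$$g\boxdot(A_rx_r)\in\operatorname{col}A_r\ \text{ for all }r\quad\Longrightarrow\quad g\in\mathbb C\mathbb 1.$$

**Lemma III.3.** *Under the assumptions of Theorem III.1a), the following hold.*

*(i) For generic $A_1,\dots,A_R$, a generic $x$ is regular.*

*(ii) A generic $R$-tuple of $I\times(J-1)$ matrices of rank $L$ has finitely many alternatives up to equivalence. In each of them, any $L$ rows of any $S_r^*$ are linearly independent.*

The third lemma describes the alternatives that extend to a generic new column.

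**Lemma III.4.** *Let $R\ge2$ and $(R-1)I>RL$. Let $A_r,A_r^*\in\mathbb C^{I\times L}$ be matrices in which any $L$ rows are independent. Assume that the spaces $\operatorname{col}A_r$ are distinct and that a generic $x$ is regular. Let $G$ be invertible. Suppose that, for a Zariski-dense set of $x$, the system*
$$A_r^*x_r^*=g\boxdot\sum_sG_{rs}A_sx_s,\qquad r=1,\dots,R,\tag{8}$$
*has a solution $(x^*,g)$ with all $g_i\neq0$. Then $G$ is monomial, and there is a vector $u$ without zero entries such that $\operatorname{col}A_r^*=\operatorname{diag}(u)\operatorname{col}A_s$ whenever $G_{rs}\ne0$.*

*Proof of Theorem III.1.* Since $R\le IJ$, the $S_r$ are generically independent. It therefore suffices to study alternatives.

a) Since $\beta>1$, condition (6) gives $(R-1)(I-L)>I-1$. Thus $R(I-L)>I$, that is, $(R-1)I>RL$.

Write $S_r=[S_r^-,\,A_rx_r]$, where $S_r^-$ has $J-1$ columns, and fix generic factors for $S^-$. Using Lemma III.3, choose a representative of each of the finitely many classes of alternatives for $S^-$. Each representative specifies a matrix $G$ and bases $A_r^*$ of the column spaces of its maps.

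For each representative, consider the set of $x$ for which (8) has a solution with all $g_i\ne0$. These finitely many sets were defined without reference to the last column. A generic $x$ therefore avoids all those that are not Zariski-dense.

Let $(E,G)$ be an alternative for $S$. After passing to an equivalent one, its restriction to the first $J-1$ columns is one of our representatives. These columns of $S_r^*$ already have rank $L$, so the last column lies in $\operatorname{col}A_r^*$. Hence (8) is solvable at $x$, with $g=E_{:,J}$. The corresponding set is thus dense, and Lemma III.4 applies.

It follows that $G$ is monomial and that, for every column $j$,
$$(E_{:,j}\oslash u)\boxdot(S_s)_{:,j}\in\operatorname{col}A_s\quad\text{for all }s.$$
The coefficient vectors of all $J$ columns are generically regular. Therefore each $E_{:,j}$ is a multiple of $u$, and the alternative is trivial.

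b) Consider
$$\Phi(S,E,G)=\Big(E\boxdot\sum_sG_{rs}S_s\Big)_{r=1}^R\tag{9}$$
on real tuples of rank-$L$ matrices, gain maps and invertible matrices. The pairs $(E,G)$ form a group acting linearly on the target, so the rank of the differential depends only on $S$. For generic $S$, this rank is maximal and hence locally constant. The fiber through $(S,\mathbb 1\mathbb 1^{\mathsf T},I_R)$ is then locally a manifold of dimension at least
$$RL(I+J-L)+IJ+R^2-RIJ.$$
Each of its points $(S^*,E,G)$ gives an alternative for $S$ by inverting $(E,G)$. Trivial alternatives have dimension $I+J-1+R$, which is smaller under (7). ∎

**Corollary III.5.** *In the setting of Theorem III.1, the following hold.*

*a) Let $I=J$ and $R\ge4$. Uniqueness up to (4) holds if $L-1\le(1-1/\sqrt R)(I-R-2)$. It fails if $L-1>(1-1/\sqrt R)(I-1)$.*

*b) Suppose that $m=I-1$ and $n=J-R-2$ are positive and satisfy $(m+n)^2\le Rmn$. Let $L_{\max}\le\min(I,J)$ be the largest rank for which (7) is false. Uniqueness holds for $L\le L_{\max}-R-1$ and fails for $L>L_{\max}$.*

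*Proof.* a) The first bound gives $L\le I-R-2$ and $\alpha,\beta\le\sqrt R$. Since $2\sqrt R\le R$, condition (6) holds. The second bound implies (7).

b) For $L\le L_{\max}-R-1$, the two size conditions hold, and
$$R(I-L)(J-R-1-L)\ge R(I-L_{\max})(J-L_{\max})\ge mn.$$
Thus $\alpha\beta\le R$. If $\alpha+\beta>\alpha\beta$, then $L-1<mn/(m+n)$, which gives $\alpha+\beta<(m+n)^2/(mn)\le R$. So (6) holds in either case. Failure for $L>L_{\max}$ is Theorem III.1b). ∎

**Remark III.6.** Theorem III.1a) requires neither non-negativity nor pure pixels. Conversely, non-negativity cannot repair the failure in b) when the true maps, gains and spectra are entrywise positive, because nearby solutions are positive too.

**Remark III.7.** Near the threshold for square images, $RL$ is about $(R-\sqrt R)I$. Both spatial unfoldings then have full rank even before the gains are applied. Identifiability comes from the ranks of the individual materials.

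## IV. Recoverability analysis for super-resolution

One image leaves the vectors $u$ and $v$ undetermined. We now show that the HSI can remove this ambiguity, although its own gains are unknown.

**Definition IV.1. Overlapping windows –** *A matrix $P$ has windows of length at most $q$ if the support of each row is an interval of at most $q$ indices. Its windows overlap if every pair of adjacent indices $i,i+1$ lies in the support of a common row.*

**Theorem IV.2.** *Suppose that the assumptions of Theorem III.1a) hold. Let $P_1$ and $P_2$ have full row rank and windows of length at most $q$. Put $L_H=\min(L,I_H,J_H)$, and assume that*
$$L_H(I_H+J_H-L_H)\ge I+J+3R,\qquad(R-1)(L_H-1)>2q.\tag{10}$$
*With probability one, the following statements hold for all gain maps $D_H,D_M$ and all $C,\widetilde C_M$ of rank $R$.*

*a) If the windows of both $P_1$ and $P_2$ overlap, every solution of (2) satisfies $\mathcal Z^*=\gamma\mathcal Z$ for a scalar $\gamma\neq0$. Up to relabeling, each abundance map, endmember and gain map is recovered up to a scalar.*

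*b) Otherwise, (2) has a solution whose SRI is not proportional to $\mathcal Z$.*

*Proof.* a) Apply Theorem III.1a) to the MSI. After relabeling and absorbing scalars into the spectra, any solution has
$$S_r^*=\operatorname{diag}(u)S_r\operatorname{diag}(v),\qquad u_1=v_1=1.$$
Put $H_r=P_1S_rP_2^{\mathsf T}$ and $H_r^*=P_1S_r^*P_2^{\mathsf T}$.

Since $P_1$ and $P_2$ are surjective, the $H_r$ are generic matrices of rank $L_H$. Every square matrix obtained by evaluating $k$ distinct maps $H_r$ at $k$ distinct pixels is generically invertible, as one sees by specializing to matrices with a single nonzero entry. Also, (10) gives $R\le I_HJ_H$. Consequently:

- the $H_r$ are linearly independent and have no zero entries;
- a nontrivial combination of $R-1$ of them has at most $R-2$ zero entries.

Comparing the spans of the HSI slices gives
$$H_r^*=F\boxdot\sum_sG_{rs}H_s,\qquad F=D_H\oslash D_H^*,\qquad C=C^*G,\tag{11}$$
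with $G$ invertible.

*Step 1: $G$ is diagonal.* Suppose that $G_{rs}\ne0$ with $r\ne s$. Condition (6) forces $R\ge3$, so we can choose $r'\notin\{r,s\}$. Eliminating $F$ between equations $r$ and $r'$ of (11) gives
$$N\boxdot H_s=\sum_{t\ne s}(G_{r't}H_r^*-G_{rt}H_{r'}^*)\boxdot H_t,\qquad N=G_{rs}H_{r'}^*-G_{r's}H_r^*.\tag{12}$$
Moreover,
$$N=F\boxdot\sum_{t\ne s}(G_{rs}G_{r't}-G_{r's}G_{rt})H_t.$$
This combination is nontrivial, because rows $r$ and $r'$ of $G$ are independent and $G_{rs}\neq0$. Hence $N$ has at most $R-2$ zero entries.

Fix the maps $S_t$ for $t\ne s$. By (12), $H_s$ is determined by $u$, $v$, two rows of $G$, and at most $R-2$ of its own entries. It therefore lies in a set of dimension less than $I+J+3R$. By the first inequality in (10), a generic $H_s$ avoids this set. Thus $G$ is diagonal.

*Step 2: $u$ and $v$ are constant.* Call $i$ a *jump* of $u$ if $u_i\ne u_{i+1}$. Let $u$ and $v$ have $w$ and $w'$ jumps. By transposition, it suffices to exclude the case $w\ge\max(w',1)$. We may fix the two sets of jumps, since there are finitely many choices.

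With $\mu_r=G_{rr}/G_{11}$, equation (11) gives
$$H_r^*-\mu_r(H_1^*\oslash H_1)\boxdot H_r=0,\qquad r=2,\dots,R,\tag{13}$$
where $H_1^*\oslash H_1$ has no zero entries. Fix generic $S_1,B_2,\dots,B_R$, so that each $P_2B_r$ has rank $L_H$. For given $(u,v,\mu)$, equation $r$ of (13) is linear in $A_r$. We bound its rank from below.

Select $\tau=\lceil w/q\rceil$ jumps of $u$ at mutual distances at least $q$. For each selected jump $i$, choose a row $p^{\mathsf T}$ of $P_1$, with index $k(i)$, whose support contains $i$ and $i+1$. This support meets no other selected pair. Since $u_i\ne u_{i+1}$, there is a vector $y$ supported on $\{i,i+1\}$ such that
$$(p\boxdot u)^{\mathsf T}y=0,\qquad p^{\mathsf T}y=1.$$
Substitute $A_r=yz^{\mathsf T}$ into the left side of (13). Row $k(i)$ becomes $(P_2B_rz)^{\mathsf T}$, multiplied entrywise by a fixed vector without zero entries. The other selected rows vanish. As $i$ and $z$ vary, this shows that the rank is at least $\tau L_H$.

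For given $(u,v,\mu)$, the tuples $(A_2,\dots,A_R)$ satisfying (13) thus have codimension at least $(R-1)\tau L_H$. The parameters $(u,v,\mu)$ range over a set of dimension at most
$$w+w'+R-1\le\tau(2q+R-1)<(R-1)\tau L_H,$$
by the second inequality in (10). A generic tuple therefore satisfies none of these systems.

Hence $u=\mathbb 1$, $v=\mathbb 1$ and $H_r^*=H_r$. Equation (11) now gives $G_{rr}F=\mathbb 1\mathbb 1^{\mathsf T}$ for every $r$. So $F=\gamma\mathbb 1\mathbb 1^{\mathsf T}$ and $C^*=\gamma C$ for one scalar $\gamma$. Together with (4) for the MSI, this proves a).

b) Suppose that no row of $P_1$ is nonzero at both $i$ and $i+1$. Let $u$ equal $1$ up to index $i$ and $2$ afterwards. It is constant on every window, so $P_1\operatorname{diag}(u)=\operatorname{diag}(\bar u)P_1$ for a positive vector $\bar u$. Replacing each $S_r$ by $\operatorname{diag}(u)S_r$ can then be compensated by both gain maps. The new SRI is not proportional to $\mathcal Z$, because no spatial row of $\mathcal Z$ vanishes. The case of $P_2$ is identical. ∎

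**Remark IV.3.** If $D_H$ is known, then $F=\mathbb 1\mathbb 1^{\mathsf T}$ and a) gives exact recovery, with $\gamma=1$. If both images are normalized pixel by pixel, a) shows that the SRI is still determined up to its overall scale.

## V. Rank ranges for the reference image formats

Table I evaluates the conditions for the three formats used in [1], all of which have $K_M\ge R$. The degradation matrices of [1] have window length $q=9$ and downsampling ratio $4$. They have full row rank and overlapping windows. The entries are computed from the inequalities above for generic maps of these sizes; they are not experiments on the scenes.

**TABLE I. Ranges of the rank $L$**

| | Lake Tahoe | Ivanpah Playa | Indian Pines |
|---|---|---|---|
| Spatial size | $100\times80$ | $80\times128$ | $144\times144$ |
| Number of materials $R$ | 3 | 4 | 6 |
| Rank used for fusion in [1] | 20 | 18 | 13 |
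| Guarantee of [1], without gains | $\le33$ | $\le32$ | $\le36$ |
| One image with gains: unique | 2–29 | 2–47 | 2–83 |
| One image with gains: not unique | $\ge38$ | $\ge49$ | $\ge86$ |
| Gains on both images: SRI recoverable up to scale | 11–29 | 8–47 | 5–83 |

For unmixing, one rank remains undecided at the threshold of the second format, and two at that of the third.

## VI. Conclusion

For generic low-rank maps and independent endmembers, spectral directions suffice for blind unmixing up to the ambiguity (4). For square images with $R\ge4$, the limiting relative rank is $1-1/\sqrt R$. Under the conditions of Theorem IV.2, overlap of the blurring windows is exactly what is needed to recover the SRI up to scale.

The unmixing bounds are not shown to be sharp for $R=3$ or for elongated formats, and the rank conditions for fusion are only sufficient. Uniqueness for $R=2$ or $K_M<R$, stability under noise, and efficient algorithms remain open.

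## Appendix A: Proof of Lemma III.2

Suppose that the intersection generically contains a matrix $\Delta\ne0$. Put
$$k=\operatorname{rank}\Delta,\qquad e_r=\dim(U_r\cap\operatorname{col}\Delta),\qquad f_r=k-e_r.$$
There are finitely many possible values of $(k,e_1,\dots,e_R)$, so one of them occurs for a dense set of tuples of subspaces. Fix it.

The matrix $\Delta$, with its columns reduced modulo $U_r$, has rank $f_r\le a$. Membership in $T(U_r,V_r)$ means that $V_r$ contains the row space of this reduced matrix. That space is an $f_r$-dimensional subspace of the row space of $\Delta$.

We count, in turn, the choices of the column space of $\Delta$, of its row space, and of $\Delta$ itself. Each family must be large enough to account for a dense set of tuples. By (1),
$$\sum_re_r(a-f_r)\le k(m-k),\qquad\sum_rf_r(b-e_r)\le k(n-k),$$
$$\sum_r\big[e_r(a-f_r)+f_rb\big]<k(m+n-k).$$
In the last count, $f_rb$ is the codimension of the condition that $V_r$ contain a given $f_r$-dimensional space. The inequality is strict because all nonzero multiples of $\Delta$ give the same tuples.

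Let $e$ and $f$ be the means of the $e_r$ and $f_r$, so that $e+f=k$. By concavity, $\sum_re_rf_r\le Ref$. Hence
$$Re(a-f)\le k(m-k),\qquad Rf(b-e)\le k(n-k),\tag{14}$$
$$Rab-R(a-f)(b-e)<mn-(m-k)(n-k).$$
Since $Rab\ge mn$, the last inequality gives
$$R(a-f)(b-e)>(m-k)(n-k)\ge0.\tag{15}$$
As $f\le a$, both $a-f$ and $b-e$ are positive. Multiplying the inequalities (14) and using (15), we obtain $Ref<k^2$. Substituting this into (14) gives $Rea<km$ and $Rfb<kn$. Thus
$$Rk=R(e+f)<k\Big(\frac ma+\frac nb\Big),$$
contrary to the assumption. ∎

## Appendix B: Proof of Lemma III.3

Put $J_0=J-R-1$. Choose
$$A_r=[\mathbb 1,A_r']\in\mathbb C^{I\times L},\qquad U_r=\operatorname{col}A_r,\qquad V_r=\operatorname{col}[\mathbb 1,B_r']\subset\mathbb C^{J_0},$$
where $A_r'$ and $B_r'$ are generic with $L-1$ columns. Apply Lemma III.2 in the quotients by $\mathbb C\mathbb 1$, with $m=I-1$, $n=J_0-1$ and $\ell=L-1$. Condition (6) gives
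$$\bigcap_rT(U_r,V_r)=\{y\mathbb 1^{\mathsf T}+\mathbb 1z^{\mathsf T}\}.\tag{16}$$
Since $(R-1)(I-L)>I-1$, we also have
$$\bigcap_{r\ne t}U_r=\mathbb C\mathbb 1\quad\text{for every }t.\tag{17}$$

(i) Choose $x$ with $A_rx_r=\mathbb 1$ for all $r$. It is regular by (17), and semicontinuity proves the claim.

(ii) Let $\Phi$ be the complex map (9) for matrices of size $I\times(J-1)$ and rank at most $L$. We first compute the kernel of its differential at a scene of low contrast.

Let $a_r$ be the first column of $A_r'$, and let $\varepsilon\ne0$ be small. Define the first $J_0$ columns of $S_r$ to be
$$\mathbb 1\mathbb 1^{\mathsf T}+\varepsilon A_r'B_r'^{\mathsf T}.$$
For $t=1,\dots,R$, define column $J_0+t$ to be $0$ if $t=r$, and $\mathbb 1+\varepsilon a_r$ otherwise. Each $S_r$ has rank $L$. Let $T_r$ be the tangent space at $S_r$. The kernel at $(S,\mathbb 1\mathbb 1^{\mathsf T},I_R)$ is isomorphic to the space of pairs $(\Delta,\Gamma)$ satisfying
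$$\Delta\boxdot S_r+\sum_s\Gamma_{rs}S_s\in T_r\quad\text{for all }r.\tag{18}$$

*The mixing matrix.* Column $J_0+r$ of $S_r$ is zero, so that column of any element of $T_r$ lies in $U_r$. Hence (18) gives $\sum_{s\ne r}\Gamma_{rs}a_s\in U_r$. These $a_s$ are independent modulo $U_r$, because $I-L\ge R-1$. Thus $\Gamma$ is diagonal, and (18) reduces to $\Delta\boxdot S_r\in T_r$.

*The first $J_0$ columns.* The restriction $\Delta_0$ of $\Delta$ to these columns satisfies
$$\Delta_0+\varepsilon\Delta_0\boxdot(A_r'B_r'^{\mathsf T})\in T(U_r,V_r)\quad\text{for all }r.$$
The matrices $y\mathbb 1^{\mathsf T}+\mathbb 1z^{\mathsf T}$ solve this system for every $\varepsilon$. By (16), they are its only solutions at $\varepsilon=0$, and hence for small $\varepsilon$. Full-size matrices of this form also satisfy $\Delta\boxdot S_r\in T_r$. Subtracting one, we may assume that $\Delta_0=0$.

*The last $R$ columns.* An element of $T_r$ that vanishes on the first $J_0$ columns has all its columns in $U_r$. Indeed, modulo $U_r$ it has the form $XB_r^{\mathsf T}$, and the first $J_0$ rows of $B_r$ have rank $L$, so $X=0$. Column $J_0+t$ of $\Delta$ is therefore a vector $g$ with
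$$g\boxdot(\mathbb 1+\varepsilon a_r)\in U_r\quad\text{for all }r\ne t.$$
By (17) and semicontinuity, $g$ is constant for small $\varepsilon$.

The kernel thus consists of the pairs with $\Delta=y\mathbb 1^{\mathsf T}+\mathbb 1z^{\mathsf T}$ and $\Gamma$ diagonal. Its dimension is $\eta=I+J-2+R$.

Now let $\mathcal G$ be the group of all pairs $(E,G)$, so that $\Phi(S,\sigma)=\sigma S$ for $\sigma\in\mathcal G$. Let $\mathcal H$ be the subgroup with $E$ of rank one and $G$ diagonal. It is connected, has dimension $\eta$, and preserves the rank of each map. It acts freely on the fibers of $\Phi$ by
$$(S,\sigma)\mapsto(\theta S,\sigma\theta^{-1}),\qquad\theta\in\mathcal H.$$
Let $d$ be the dimension of the irreducible domain of $\Phi$. The free action and the kernel computation show that the image has dimension $d-\eta$. A generic fiber therefore has dimension $\eta$ and is a finite union of $\mathcal H$-orbits.

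The points of the domain where some $L$ rows of some map are dependent form a proper closed $\mathcal H$-invariant subset. Its image has dimension less than $d-\eta$, so a generic fiber avoids it.

Both properties of the fiber over a point $\mathcal Y$ are unchanged when $\mathcal Y$ is moved by $\mathcal G$. They therefore hold for the fiber over a generic tuple $S$ of rank-$L$ matrices. The orbits in that fiber correspond exactly to the equivalence classes of alternatives for $S$. ∎

## Appendix C: Proof of Lemma III.4

Put $N=RL$.

*A polynomial solution.* System (8) is linear in $(x^*,g)$. At a generic $x$, its kernel is spanned by the values of a basis of its kernel over the field $\mathbb C(x)$. By the density assumption, for each $i$ there is a polynomial solution with $g_i\ne0$.

Take homogeneous parts, multiply them by powers of a coordinate to equalize the degrees, and form a generic linear combination. This gives a solution $x^*=\psi(x)$, $g=g(x)$, with $\psi$ homogeneous of some degree $\delta\ge1$ and every $g_i$ nonzero of degree $\delta-1$.

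We may assume that the entries of $\psi$ have no common factor. Indeed, for each $i$, the $R$ linear forms $\sum_sG_{rs}(A_sx_s)_i$ are independent, hence coprime. By (8), a common factor of $\psi$ divides every $g_i$, and can be removed.

*The Jacobian is nonzero.* Consider the dense open set of regular $x$ with all $g_i(x)\ne0$. Suppose that $\psi(x)=\psi(x')$ for two points of this set. Since $G$ is invertible,
$$A_sx_s'=\big(g(x)\oslash g(x')\big)\boxdot(A_sx_s)\quad\text{for all }s.$$
Regularity gives $x'=cx$ for a scalar $c$. As $\psi(x)\neq0$, homogeneity gives $c^\delta=1$. Thus $\psi:\mathbb C^N\to\mathbb C^N$ is generically finite. Its Jacobian determinant $\mathcal J$ is a nonzero polynomial of degree $N(\delta-1)$.

*The degree is one.* We use the classical vanishing of a Jacobian along contracted hypersurfaces. Let $h$ be an irreducible factor of $\prod_ig_i$, and let $\nu_i$ be its multiplicity in $g_i$. Put $\Omega=\{i:\nu_i>0\}$ and $\nu=\sum_i\nu_i$. By (8), $h^{\nu_i}$ divides $(A_r^*\psi_r)_i$ for every $r$.

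If $|\Omega|\ge L$, independence of the rows of the $A_r^*$ would make $h$ divide every entry of $\psi$. Hence $|\Omega|<L$. The forms $(A_r^*x_r^*)_i$, for $i\in\Omega$ and $1\le r\le R$, are then independent. We complete them to linear coordinates on the target.

In these coordinates, for each $i\in\Omega$, there are $R$ components of $\psi$ of the form $h^{\nu_i}\phi$. Their differentials are
$$h^{\nu_i}\,d\phi+\nu_ih^{\nu_i-1}\phi\,dh.$$
In the exterior product of all the differentials, $dh$ can occur at most once. Therefore $h^{R\nu-1}$ divides $\mathcal J$. Since $R\nu-1\ge(R-1)\nu$ for every such $h$, the polynomial $(\prod_ig_i)^{R-1}$ divides $\mathcal J$. Comparing degrees gives
$$(R-1)I(\delta-1)\le RL(\delta-1).$$
As $(R-1)I>RL$, we conclude that $\delta=1$.

Thus $g$ is a fixed vector $u$ without zero entries. By (8), $\operatorname{col}A_r^*$ contains $\operatorname{diag}(u)\operatorname{col}A_s$ whenever $G_{rs}\ne0$. Both spaces have dimension $L$, so they are equal. Since the spaces $\operatorname{col}A_s$ are distinct, each row of $G$ has only one nonzero entry. Being invertible, $G$ is monomial. ∎
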